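# Lower Bounds over the Reals for Predicting the Bellman-Ford-Dijkstra Algorithm and Choosing Its Source

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider the hybrid Bellman-Ford-Dijkstra algorithm (BFD) of Dinitz and Itzhak on a digraph with real edge costs and no negative cycle. They showed that a well-chosen auxiliary source can speed BFD up, and suspected that such a source is hard to find. We prove this unconditionally for randomized algebraic computation trees and linear decision trees. At every edge density, finding a source that minimizes the actual number of BFD rounds, even up to a constant factor, takes $\Omega(|V||E|)$ steps. On sparse graphs, it takes $\Omega(|V|^2)$ steps to decide whether one run of Dijkstra is correct from some source, and $\Omega(k|V|)$ steps to decide whether BFD from a given source stops within $2k$ rounds.

In addition, non-uniform trees show that the two sparse bounds are tight (the last one for $k\ge\log|V|$). For linear decision trees, the general bound is tight up to a factor of $\log^2|V|$.

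## 1 Introduction

Dijkstra's algorithm can be run on any graph, even if its answer is then wrong. Dinitz and Itzhak [5] showed that repeating it, while keeping the tentative costs $d$, finds the cheapest paths from $s$ within $neg(G,s)+2$ rounds. Here $neg(G,s)$ is the least number such that every reachable vertex has a cheapest path with at most that many negative inner edges. Their hybrid became a basic subroutine for real costs, from Fineman's algorithm [8] to the randomized $|E|^{1+o(1)}$ time algorithm of Hair, Li, Li and Zhang [15].

Throughout, a graph $G=(V,E,c)$ is directed and has real costs and no negative cycle. It is *sparse* if $|E|=O(|V|)$. We write $rounds(G,s)$ for the number of the first BFD round from $s$ that changes no value of $d$. Thus $rounds(G,s)\le2$ means that a single run of Dijkstra from $s$ is correct.

The bound on the number of rounds is shown to be tight in [5], which leaves two ways to gain time. The first is to implement the rounds faster than in $O(|E|+|V|\log|V|)$ time each. The second is to run BFD from an auxiliary source that needs few rounds, and then apply Johnson's reweighting. In an example in [5, Section 2.4], this replaces about $|V|$ executions of Dijkstra by three. The authors remark that finding such a source might be hard.

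This paper bounds both ways, in models that allow arbitrary real arithmetic and randomization.

- *Choosing a good source takes $\Omega(|V||E|)$ steps at every density*, which is the running time of Bellman-Ford itself. On sparse graphs, this holds even if either some source needs two rounds or every source needs $\Omega(|V|)$ rounds.
- *Any implementation of BFD that reports its number of rounds takes $\Omega(k|V|)$ steps* on sparse graphs with $neg(G,s)\le3k$. For such implementations, the time bound of [5, Theorem 2.4] can be improved by at most its logarithmic factor.

The reason is that Dijkstra's mistakes can compute. A value that reaches an already scanned vertex is not passed on in that round, so a negative edge acts as a switch. We use such switches to make one round perform a long division, which extracts $\Omega(|V|)$ binary digits of an edge cost. The last digit decides whether BFD stops early.

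As far as we know, the only earlier bound for executing BFD in these models is the sorting bound for Dijkstra's scanning order (see [14] for its strongest form). The $\Omega(|V|^3)$ bounds of Eppstein [7] and Atalig et al. [2] concern the cheapest paths problem itself, but allow only relaxations and, in [2], a few kinds of comparisons. The bound of Kociumaka and Polak [17] for hop-bounded paths is conditional. Atalig and Chrobak [1] give a bad example for one particular reweighting scheme. Making a classical algorithm perform a hidden computation is an idea used for other algorithms, for example by Disser and Skutella [6]. Our counting argument adapts the method of Grigoriev, Karpinski, Meyer auf der Heide and Smolensky [11, 12, 13].

The scope of the bounds should be noted. They concern the behavior of BFD, not the computation of cheapest paths by other means. They use costs of high precision, and say nothing about short integer costs or machines with a rounding operation. They also measure a source by $rounds(G,s)$, not by the upper estimate $neg(G,s)+2$. We show in Section 3 that the last restriction is necessary for linear decision trees. For that estimate, and for the variant BFD-r of [5], such trees of almost linear depth exist.

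## 2 Lower Bounds

### 2.1 Construction

BFD starts with $d(s)=0$ and $d=\infty$ elsewhere. In each round all vertices are initially unscanned. While some unscanned vertex has a finite value, BFD *scans* one such vertex $u$ with minimal $d(u)$. That is, it *offers* $d(u)+c(u,v)$ to each out-neighbor $v$, scanned or not, and $v$ takes the offer if it is below $d(v)$. The value of $u$ at this moment is its *scan value*. Everything in this section holds for any way of breaking ties. The cost of a cheapest path from the source to $v$ is denoted by $opt(v)$.

**Fact 2.1** *Values never increase, and each finite $d(v)$ is the cost of a simple path from the source to $v$. A round changes nothing if and only if $d=opt$ at its start.*

Fix integers $n\ge3$ and $1\le p,k,\ell\le n$, and put
$$\Delta=20n,\qquad K=k\Delta,\qquad M=10(n-1),\qquad Z=M+8,\qquad R=14n .$$
The graph $G(x)$ depends on $pk$ *tokens* $x_{it}\in(0,1)$, where $1\le i\le p$ and $1\le t\le k$. We assume that no $2^nx_{it}$ is an integer. A token $x$ is called *odd* or *even* according to the parity of $\lfloor2^nx\rfloor$. The graph has six parts.

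**Feeding lines.** There are paths $\alpha_k\to\dots\to\alpha_1$ and $\beta_k\to\dots\to\beta_1$ with edges of cost $-2\Delta$, and a path $\gamma_k\to\dots\to\gamma_1$ with edges of cost $-4K$. Their ends are also named $a_1=\alpha_1$, $b_1=\beta_1$ and $e=\gamma_1$. There are $p$ *candidates* $s_i$, with edges
$$c(s_i,\alpha_t)=(k+t-2)\Delta+x_{it}-\tfrac12,\quad c(s_i,\beta_t)=(k+t-2)\Delta,\quad c(s_i,\gamma_t)=2(k+t-2)K+Z.$$

**Divider.** Stage $j$, for $1\le j\le n$, has vertices $a_j,b_j,w_j$ and edges
$$c(a_j,w_j)=0,\qquad c(b_j,w_j)=-4 .$$
For $j<n$ it also has vertices $u_j,g_j$ and edges
$$c(w_j,g_j)=6,\qquad c(b_j,u_j)=4,\qquad c(u_j,g_j)=-2-2^{-j},$$
$$c(g_j,b_{j+1})=8+2^{-j},\qquad c(a_j,a_{j+1})=10+2^{-j-1}.$$
The cheapest costs from $b_1$ inside the divider are
$$h(b_j)=10(j-1),\quad h(w_j)=h(b_j)-4,\quad h(u_j)=h(b_j)+4,\quad h(g_j)=h(b_j)+2-2^{-j}.$$

**Register and switch.** There is a path $o_1\to\dots\to o_k$ with $o_1=w_n$ and edges of cost $-2\Delta$. Two more vertices $f,z$ have edges
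$$c(o_j,f)=(j-1)\Delta+10,\qquad c(e,f)=-K,\qquad c(f,z)=K .$$

**Traps.** There are two copies of a path $v_0\to\dots\to v_\ell$ with edges of cost $-2$. Each copy has edges
$$c(z,v_j)=3n-j\ \ (0\le j\le\ell),\qquad c(e,v_0)=3n,\qquad c(v_\ell,z)=K .$$
A trap entered from $z$ is the tightness example of [5], with shifted costs.

**Cleaner.** A vertex $r$ has edges $c(b_1,r)=R$ and $c(r,z)=Z-R$. It also has an edge of cost $h(y)-R$ to every divider vertex $y$ other than $b_1,a_1,\dots,a_n$.

**Heavy edges.** All edges so far are called *light*. Their costs are at most $4kK$ in absolute value. Let $\Sigma=4kK|V|$. From each copy of $v_\ell$ to each candidate there is a *heavy* edge of cost $3\Sigma$.

Altogether, $|V|=\Theta(n)$ and $|E|=3pk+\Theta(n)$.

The parts work together as follows. In round $t$ from $s_i$, the lines deliver the token $x_{it}$, and the divider finds its parity. The register keeps the results until round $k$. If some token was odd, $f$ is then scanned before $e$, which blocks the route through $z$, and the traps are traversed in the right order. Otherwise they are entered from $z$ and scanned backwards.

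### 2.2 Analysis

**Lemma 2.2** *$G(x)$ is strongly connected and has no negative cycle. In every round, from any source, the vertices reachable by light edges are scanned first, and their values evolve as if the heavy edges were absent.*

**Proof:** Every vertex reaches $z$ by light edges, $z$ reaches the candidates, and a candidate reaches all the remaining vertices. Without the two edges $(v_\ell,z)$, the light edges form an acyclic graph. So a simple light cycle goes from $z$ through a trap back to $z$, and costs at least $3n-2\ell+K>0$.

A path or cycle of at most $|V|$ edges costs at most $\Sigma$ if it is light, and at least $2\Sigma$ otherwise. Hence there is no negative cycle, and by Fact 2.1 the values not exceeding $\Sigma$ come from light paths. By induction on the scans of a round, the first unscanned vertex on any light path from the source has value at most $\Sigma$. The second statement follows. □

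**Lemma 2.3** *Let $y_0\to\dots\to y_m$ be a path with edges of cost $-C<0$. Suppose that at some moment of a round its vertices are unscanned, with finite values $\delta_0>\dots>\delta_m$, and that in the rest of the round only the path edges change these values. Then the path is scanned backwards, with scan values $\delta_j$. The new values are $\delta_0$ and $\min(\delta_j,\delta_{j-1}-C)$ for $j\ge1$, and they again strictly decrease along the path.*

**Proof:** The unscanned vertex of largest index has the smallest value, and scanning it changes no unscanned vertex of the path. The new value of $y_{j+1}$ is at most $\delta_j-C$, which is below both $\delta_j$ and $\delta_{j-1}-C$. □

**Lemma 2.4** *Suppose that in some round $z$ is scanned before all vertices of a trap, and that right afterwards $d(v_j)=d(z)+3n-j$ for all $j$. Suppose also that the edge $(e,v_0)$ never lowers $d(v_0)$ later. Then BFD makes more than $\ell$ rounds.*

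**Proof:** From that moment on, $d(v_j)\ge d(z)+3n-2j>d(z)$. So $z$ is scanned before the trap in every later round. Its scan replaces the trap values by the minimum of two strictly decreasing sequences. By induction, Lemma 2.3 applies to the trap in every round.

Call $v_j$ *late* if $d(v_j)>opt(z)+3n-2j$. A late vertex does not have its optimal value. Initially $v_1,\dots,v_\ell$ are late, and an offer from $z$ leaves them late. By Lemma 2.3, if $v_{j-1}$ and $v_j$ are late after the scan of $z$, then $v_j$ is late at the end of that round. Hence $v_\ell$ is still late after $\ell-1$ of these rounds, and round $\ell$ or a later one changes $d$. □

Now let the source be a candidate $s_i$, and write $x_t=x_{it}$ and $\lambda_t=(k-t)\Delta$. After the scan of $s_i$, the values strictly decrease along each feeding line. By Lemma 2.3, each round moves the values one position towards the end of the line. So in round $t\le k$, the vertices $a_1,b_1,e$ have the values
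$$\lambda_t+x_t-\tfrac12,\qquad \lambda_t,\qquad Z+2(k-t)K \tag{1}$$
until they are scanned. They have them from the start of the round, or from the scan of $s_i$ if $t=1$. In round $k$, all line vertices are scanned with their optimal values.

**Lemma 2.5** *In round $t\le k$ from $s_i$, as long as the divider is not fully scanned, one of its unscanned vertices has value below $\lambda_t+M+1$. The scan value of $w_n$ is $\lambda_t+M+\eta_t$, where $-4\le\eta_t<-3$ if $x_t$ is odd, and $-1<\eta_t<1$ if $x_t$ is even.*

**Proof:** By (1), the values that earlier rounds left in the divider, outside $a_1$ and $b_1$, are at least $\lambda_t+\Delta-4$. The value of $r$ is at least $\lambda_t+R$ throughout the round. Both bounds exceed $\lambda_t+M+1$, while all values in the following description are below it. So neither the old values nor $r$ affect the description.

Let $q_j=\lfloor2^jx_t\rfloor/2^j$. We show by induction that the stages are scanned one after another, and that stage $j$ begins with
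$$A=d(a_j)=\lambda_t+10(j-1)+x_t-2^{-j},\qquad B=d(b_j)=\lambda_t+10(j-1)+q_{j-1}.$$
For $j=1$ this is (1). Note that $0<|A-B|<\frac12$, and that $A>B$ exactly when the $j$th binary digit of $x_t$ is 1. For $j<n$, the stage is scanned in one of the following orders, with scan values in parentheses.

- If $A>B$, the order is $b_j\,(B)$, $w_j\,(B-4)$, $a_j\,(A)$, $g_j\,(B+2)$, $u_j\,(B+4)$. The offer of $u_j$ comes too late to be passed on, and $b_{j+1}$ gets $B+10+2^{-j}$.
- If $A<B$, the order is $a_j\,(A)$, $w_j\,(A)$, $b_j\,(B)$, $u_j\,(B+4)$, $g_j\,(B+2-2^{-j})$. Here $g_j$ waits with the value $A+6>B+4$ until $u_j$ is scanned, and $b_{j+1}$ gets $B+10$.

In both cases $a_{j+1}$ gets $A+10+2^{-j-1}$. The values of $a_{j+1}$ and $b_{j+1}$ exceed $B+9$, so these vertices wait until stage $j$ is finished. This completes the induction step.

In stage $n$, the scan value of $w_n$ is $B-4$ if $A>B$, and $A$ otherwise. So $\eta_t=q_{n-1}-4$ for an odd token, and $\eta_t=x_t-2^{-n}$ for an even one. □

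**Lemma 2.6** *In round $t\le k$ from $s_i$, the vertex $o_j$ offers to $f$ the value*
$$(k-\max(t,j))\Delta+Z+2+\eta_\tau,\qquad\text{where }\tau=\max(1,t-j+1).$$
*In round $k$, the divider and the register are scanned before $e$.*

**Proof:** Let $\omega_t=\lambda_t+M+\eta_t$. We claim that the scan value of $o_j$ in round $t$ is $\omega_\tau-2\Delta(j-1)$. For $j=1$ this is Lemma 2.5. For $t=1$ it holds because each $o_j$ with $j\ge2$ has only one incoming edge.

Let $t\ge2$. By induction, each $o_j$ with $j\ge2$ starts the round with the claimed value. Since $0<\omega_{\tau-1}-\omega_\tau<2\Delta$, these values strictly decrease with $j$. They are also below $\omega_t$, which bounds $d(o_1)$ from below until $o_1$ is scanned. As in Lemma 2.3, the register is therefore scanned backwards, with the claimed values. Adding $c(o_j,f)$ gives the formula.

In round $k$ we have $d(e)=Z>M+1$, so by Lemma 2.5 the divider is scanned before $e$. The divider contains $o_1$, which is the last register vertex to be scanned in that round. □

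**Proposition 2.7** *If $s$ is a candidate with at least one odd token, then $rounds(G(x),s)\le2k$. For every other vertex $s$, we have $rounds(G(x),s)>\ell$. Moreover, $neg(G(x),s_i)\le\max(2k,k+\ell)$ for every candidate $s_i$.*

**Proof:** First suppose that $s$ is not a candidate, and take a trap that does not contain $s$. If $s$ is not on the $\gamma$ line, then $e$ is not reachable by light edges. The trap is then entered only from $z$, and Lemma 2.4 applies in round 1. If $s$ is on the $\gamma$ line, round 1 runs along the line and scans $e$ with its optimal value $\zeta$. Next it scans $f$ with $\zeta-K$ and $z$ with $\zeta$. Lemma 2.4 applies again.

Now let $s=s_i$. We first determine $opt$. Define $\varphi(s_i)=0$, and let $\varphi$ on the lines be the scan values of round $k$. Put $\varphi(a_j)=10(j-1)+x_k-2^{-j}$, and $\varphi=h$ on the rest of the divider. Finally, put
$$\varphi(r)=R,\quad \varphi(o_j)=M-4-2\Delta(j-1),\quad \varphi(f)=Z-K,\quad \varphi(z)=Z,\quad \varphi(v_j)=Z+3n-2j,$$
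and $\varphi=\varphi(v_\ell)+3\Sigma$ at the other candidates.

By inspection, $\varphi(v)\le\varphi(u)+c(u,v)$ on every edge $(u,v)$. For instance, on $(o_j,f)$ this reads $M+8-k\Delta\le M+6-(j-1)\Delta$. Equality holds along the following routes, which start with the edge from $s_i$ to the first vertex of a line and cover all vertices:

- along the $\alpha$ line and then through $a_1,\dots,a_n$;
- along the $\beta$ line to $r$, then to any out-neighbor of $r$, and from $o_1$ along the register;
- along the $\gamma$ line to $e$, and then either to $f$ or through a trap to the other candidates.

Hence $\varphi=opt$. Counting the negative edges on these routes gives the bound on $neg$.

Consider round $k$, just before $e$ is scanned with the value $Z$. So far, all scan values of $e$ were at least $Z+2K$, and those of $r$ were at least $R+\Delta$. By Lemma 2.6, all offers to $f$ were at least $Z-2$. It follows that $z$ and all trap vertices have values at least $Z+\Delta-2>Z+3n$. None of them, nor $r$, has been scanned in this round. The scan of $e$ now sets $d(v_0)=Z+3n$ in both traps, and $d(f)=Z-K$.

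Suppose that all tokens of $s_i$ are even. Then all earlier offers to $f$ exceeded $Z+1$, so $f$ is still unscanned. It is scanned before $z$ and the traps, and gives $d(z)=Z$. Then $z$ is scanned before the traps, and gives $d(v_j)=Z+3n-j$. The value of $e$ is optimal, so Lemma 2.4 applies.

Suppose that some token $x_\tau$ is odd. In round $k$, before $e$ was scanned, $o_{k-\tau+1}$ offered $Z+2+\eta_\tau<Z-1$ to $f$. So $f$ was scanned before $e$, and its new value is not passed on. The values of $r$ and $z$ exceed $Z+3n$, and so do the offers of $v_\ell$ to $z$. Therefore both traps are scanned before $r$ and $z$, in the forward order, with the values $Z+3n-2j$. Later $r$ is scanned with the value $R$, and gives all its out-neighbors their optimal values.

Thus at the end of round $k$ we have $d=\varphi$ everywhere, except possibly at $o_2,\dots,o_k$. The vertex $o_j$ has its optimal value by the end of round $k+j-1$. So round $2k$ changes nothing. □

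### 2.3 Running Time

In both of our models the digraph $(V,E)$ is known in advance, and the costs are the input. A step of an *algebraic computation tree* either applies one of $+,-,\times,/$ to inputs, real constants and earlier results, or tests the sign of such a number. A step of a *linear decision tree* tests the sign of an arbitrary affine function of the input. A *randomized tree* of depth $T$ is a distribution over trees of depth at most $T$, all of one of these two kinds. It must answer correctly with probability at least $2/3$ on each admissible input.

We use two classical results.

**Fact 2.8**

1. *(Ben-Or [4].) If an algebraic computation tree of depth $T$ decides membership in $Y\subseteq\mathbb R^N$, then $Y$ has at most $2^{O(T+N)}$ connected components.*
2. *(Baur and Strassen [3].) If a polynomial in $N$ variables is computed by $L$ arithmetic operations, then it and all its first partial derivatives can be computed by $O(L+N)$ operations.*

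The next lemma follows the method of [11, 12, 13]. We give a proof because our problem is not of the form treated there.

**Lemma 2.9** *Let $n$ exceed a suitable absolute constant. Suppose that a randomized tree distinguishes the points of $(0,1)^N$ whose coordinates are all even from those with one odd coordinate and $N-1$ even ones. Then its depth is $\Omega(nN)$.*

**Proof:** By keeping numerators and denominators separately, we remove divisions at the price of a constant factor. Let $T$ be the resulting depth. The product of the polynomials tested on a path has degree less than $D=T2^T+1$.

Give a monomial $y^\mu$ the weight $\sum_i\mu_iD^i$. Distinct monomials of degree less than $D$ have distinct weights. For a nonzero polynomial $P$ of degree less than $D$ and a point $\xi$, let $lead_\xi(P)$ be the exponent vector of the lightest monomial of $P(\xi+y)$. This vector is additive under products. Put
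$$\xi_\varepsilon(y)=\bigl(\xi_i+\varepsilon^{D^i}y_i\bigr)_{i\le N}.$$
After division by a suitable power of $\varepsilon$, the polynomial $P(\xi_\varepsilon(y))$ tends coefficientwise to $\kappa y^\mu$ as $\varepsilon\to0^+$. Here $\mu=lead_\xi(P)$ and $\kappa\ne0$.

Let $Q=2^{n-1}$, and let $\xi$ range over the $Q^N$ points whose coordinates have the form $(2q+1)/2^n$ with $0\le q<Q$. Let $y^0=(-1,\dots,-1)$, and let $y^i$ be $y^0$ with its $i$th sign reversed. For small $\varepsilon$, all coordinates of $\xi_\varepsilon(y^0)$ are even, and exactly one coordinate of $\xi_\varepsilon(y^i)$ is odd. In each tree, the paths of these points stabilize as $\varepsilon\to0^+$. By bounded convergence, each limit answer is correct with probability at least $2/3$. So the limit paths for $y^0$ and $y^i$ differ with probability at least $1/3$.

Let $F_\xi$ be the product of the nonzero polynomials tested on the limit path for $y^0$, and let $I(\xi)$ be the support of $lead_\xi(F_\xi)$. If $i\notin I(\xi)$, then $y_i$ occurs in the lightest monomial of none of these polynomials, and the two limit paths coincide. Hence the expectation of $|I(\xi)|$ is at least $N/3$. By averaging, some fixed tree has at least $Q^N/6$ points $\xi$ with $|I(\xi)|\ge N/6$.

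Classify these points by their limit path, by the set $I=I(\xi)$, and by their coordinates outside $I$. There are at most $3^T2^NQ^{5N/6}$ classes. It suffices to show that each class has at most $2^{O(T+N)}$ points, since then $Q^{N/6}\le2^{O(T+N)}$ and $T=\Omega(nN)$.

Consider first a linear decision tree. For each $i\in I$, some test on the path vanishes at $\xi$ and has $x_i$ as its first variable. These tests form a triangular system for the coordinates in $I$. So within its class, $\xi$ is determined by the set of tests vanishing at it. There are at most $2^T$ such sets.

Consider now an algebraic computation tree. The polynomial $F=F_\xi$ is common to the class, and is computed by $O(T)$ operations. Let $Y$ be the set of points $x$ with
$$x_i=\xi_i+\varepsilon^{D^i}\ \ (i\notin I),\qquad F(x)\ne0,\qquad \varepsilon^{D^i}\,\frac{\partial F}{\partial x_i}(x)=F(x)\ \ (i\in I).$$
This set is also common to the class. By Fact 2.8, it has at most $2^{O(T+N)}$ components.

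For a point $\xi$ of the class, consider the box given by $y_i\in[\frac12,D]$ for $i\in I$ and $y_i=1$ otherwise. On this box define
$$\Phi(y)=\ln|F(\xi_\varepsilon(y))|-\sum_{i\in I}y_i .$$
Its critical points are exactly the $y$ with $\xi_\varepsilon(y)\in Y$. Up to additive constants, $\Phi$ converges uniformly, together with its gradient, to $\sum_{i\in I}(\mu_i\ln y_i-y_i)$, where $\mu=lead_\xi(F)$.

The only critical point of the limit is its maximum, at $y_i=\mu_i$ for $i\in I$, which is interior to the box. So for small $\varepsilon$, the function $\Phi$ has a critical point inside the box and none on its boundary. The image of the box therefore contains a whole component of $Y$. For small $\varepsilon$ these images are disjoint for different $\xi$, which bounds the size of the class. □

**Theorem 2.10** *Let $n$ be sufficiently large, $1\le p\le n$, $k\ge1$ and $2k\le\ell\le n$. There is a strongly connected digraph with $\Theta(n)$ vertices and $\Theta(n+pk)$ edges on which a randomized tree needs depth $\Omega(pkn)$ to distinguish between the following two kinds of real costs without negative cycles:*

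1. *$rounds(G,s)\le2k$ for some vertex $s$;*
2. *$rounds(G,s)>\ell$ for every vertex $s$.*

**Proof:** The costs of $G(x)$ are constants, except for $N=pk$ of them, each of which is a token plus a constant. By Proposition 2.7, case 1 holds if some token is odd, and case 2 holds if all are even. So a tree of depth $T$ for this task gives a tree of depth $T+O(N)$ for the task of Lemma 2.9. □

In the following corollaries, $n$ is sufficiently large and $|V|=\Theta(n)$.

**Corollary 2.11** *Let $1\le k\le n/2$. On graphs with $|E|=\Theta(k|V|)$, suppose that some source needs at most $2k$ rounds. A randomized tree that finds a source needing at most $n$ rounds has depth $\Omega(|V||E|)$.*

**Proof:** Take $p=\ell=n$. Run the tree on $G(x)$, rejecting if it would divide by zero. If it outputs a candidate, find the parities of that candidate's $k$ tokens by bisection, in $O(kn)$ steps, and accept if one of them is odd. In all other cases reject. By Proposition 2.7, this solves the task of Lemma 2.9 with $N=kn$. So the depth is $\Omega(kn^2)-O(kn)=\Omega(|V||E|)$. □

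In particular, for any constant $C\ge1$, taking $k\le n/(2C)$ gives the bound $\Omega(|V||E|)$ for minimizing the number of rounds within a factor of $C$. This covers all densities from $|E|=\Theta(|V|)$ to $|E|=\Theta(|V|^2)$.

**Corollary 2.12** *On sparse graphs, a randomized tree needs depth $\Omega(|V|^2)$ to decide whether a single run of Dijkstra is correct from some source.*

**Proof:** Take $k=1$ and $p=\ell=n$ in Theorem 2.10. □

**Corollary 2.13** *Let $1\le k\le n/2$. On sparse graphs with a given source $s$ and $neg(G,s)\le3k$, a randomized tree needs depth $\Omega(k|V|)$ to decide whether $rounds(G,s)\le2k$.*

**Proof:** Take $p=1$ and $\ell=2k$. By Proposition 2.7, $neg(G(x),s_1)\le3k$, and case 1 of Theorem 2.10 holds exactly when $rounds(G(x),s_1)\le2k$. □

## 3 Tightness of Bounds

The trees in this section are deterministic and may depend on $(V,E)$. We do not claim that they can be constructed efficiently. Ties in BFD are now broken by a fixed order of the vertices.

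One might expect each round to pay for sorting the vertices anew. In fact the sorting cost is paid only once, over all rounds and all sources. The proof uses Fredman's technique of weighted insertion [9].

**Theorem 3.1** *Let $p,k\le|V|$. The first $k$ rounds of BFD from $p$ given sources, including all scanning orders and values, can be computed by a tree of additions and comparisons of depth $O((pk+\log|V|)\,|E|)$.*

**Proof:** These rounds make $J\le pk|E|$ offers, indexed by source, round and edge. Call the weak order of these offers and the number 0 the *type* of the cost vector. We first count the types.

For each round and vertex $v$, record two things: the incoming edge, if any, that last lowered $d(v)$ in this round before $v$ was scanned, and the one that last lowered it in the whole round. A round has at most $\prod_v(indeg(v)+1)^2\le4^{|E|}$ possible records. Once all records are fixed, each offer is a fixed linear form in the costs. Now $m$ linear forms in $|E|$ variables have at most $O(m)^{|E|}$ sign patterns [16, Lemma 2.1]. Applying this to the differences of the offers and 0, we see that the logarithm of the number of types is $O((pk+\log|V|)|E|)$.

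The tree runs BFD and keeps 0 and all offers made so far in a sorted list. This list determines every decision of BFD. To insert a new offer, weight each possible position, equalities included, by the number of types consistent with it and with the current list. Weighted binary search [10] finds a position of weight $W'$, out of a total weight $W$, in $O(1+\log(W/W'))$ comparisons. The total weight at the next insertion is $W'$, so the logarithms telescope. The depth is therefore $O(J)$ plus a constant times the logarithm of the number of types. □

Thus Corollary 2.12 is tight up to a constant factor in both models, and so is Corollary 2.13 for $k\ge\log|V|$.

For denser graphs we use a result of Kane, Lovett and Moran [16, Corollary 1.9]. Given $m\ge2$ linear forms in $N$ variables, with integer coefficients of absolute value at most $w$, it provides a linear decision tree of depth $O(N\log(Nw)\log m)$ that finds all their signs.

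**Proposition 3.2** *A linear decision tree of depth $O(|V||E|\log^2|V|)$ finds $rounds(G,s)$ for all $s$.*

**Proof:** By Fact 2.1, BFD only compares costs of simple paths, possibly extended by one edge. The differences of such costs are $2^{O(|V|\log|V|)}$ linear forms with coefficients $0,\pm1$. □

So for linear decision trees, Corollary 2.11 is tight up to a factor of $\log^2|V|$.

Finally, a round of the variant BFD-r of [5] runs Dijkstra on the non-negative edges only, and then relaxes the negative edges in a fixed order. Dijkstra makes no mistakes there, and the lower bound disappears.

**Proposition 3.3** *A linear decision tree of depth $O(|E|\log^3|V|)$ finds, for all $s$, both $neg(G,s)$ and the number of rounds of BFD-r from $s$.*

**Proof:** First test the signs of all edges. The values after each round of BFD-r are then cheapest costs in a known layered graph. It has one layer for each run of Dijkstra and one for each relaxation of a negative edge, over at most $|V|$ rounds. Similarly, the cheapest cost from $s$ to $v$ with at most $j$ negative inner edges is a cheapest cost in a layered graph whose layers count these edges. Both graphs have polynomial size and no negative cycle, and each of their edges has cost 0 or the cost of an edge of $G$.

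Find the cheapest walks between all pairs of vertices in these graphs by repeated squaring, in $O(\log|V|)$ phases. In one more phase, compare their costs with each other, which determines both answers. Each phase needs the signs of polynomially many known linear forms in $c$, with polynomially bounded integer coefficients. By [16], a phase takes $O(|E|\log^2|V|)$ tests. □

**Open question:** For algebraic computation trees, Theorem 3.1 solves the problem of Corollary 2.11 in $O(|E|^2)$ steps. This matches the bound $\Omega(|V||E|)$ only on sparse graphs. Which of the two bounds is right on dense graphs?

## References

[1] S. Atalig and M. Chrobak. A refutation of Elmasry's $\tilde O(m\sqrt n)$-time algorithm for single-source shortest paths. arXiv:2508.04872, 2025.

[2] S. Atalig, A. Hickerson, A. Srivastav, T. Zheng, and M. Chrobak. Lower bounds for adaptive relaxation-based algorithms for single-source shortest paths. arXiv:2411.06546, 2024.

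[3] W. Baur and V. Strassen. The complexity of partial derivatives. *Theoretical Computer Science* **22** (1983), 317–330.

[4] M. Ben-Or. Lower bounds for algebraic computation trees. In *Proc. 15th STOC*, 1983, 80–86.

[5] Y. Dinitz and R. Itzhak. Hybrid Bellman-Ford-Dijkstra algorithm. Technical Report CS-10-04, Ben-Gurion University of the Negev, 2010. Journal version: *J. Discrete Algorithms* **42** (2017), 35–44. Numbering follows the report.

[6] Y. Disser and M. Skutella. The simplex algorithm is NP-mighty. In *Proc. 26th SODA*, 2015.

[7] D. Eppstein. Lower bounds for non-adaptive shortest path relaxation. arXiv:2305.09230, 2023.

[8] J.T. Fineman. Single-source shortest paths with negative real weights in $\tilde O(mn^{8/9})$ time. In *Proc. 56th STOC*, 2024.

[9] M.L. Fredman. How good is the information theory bound in sorting? *Theoretical Computer Science* **1** (1976), 355–361.

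[10] E.N. Gilbert and E.F. Moore. Variable-length binary encodings. *Bell System Technical Journal* **38** (1959), 933–967.

[11] D. Grigoriev. Randomized complexity lower bound for arrangements and polyhedra. *Discrete and Computational Geometry* **21** (1999), 329–344.

[12] D. Grigoriev and M. Karpinski. Randomized $\Omega(n^2)$ lower bound for knapsack. In *Proc. 29th STOC*, 1997.

[13] D. Grigoriev, M. Karpinski, F. Meyer auf der Heide, and R. Smolensky. A lower bound for randomized algebraic decision trees. *Computational Complexity* **6** (1996), 357–375.

[14] B. Haeupler, R. Hladík, V. Rozhoň, R.E. Tarjan, and J. Tětek. Universal optimality of Dijkstra via beyond-worst-case heaps. arXiv:2311.11793, 2023.

[15] I.M. Hair, G.Z. Li, J. Li, and J. Zhang. Bellman-Ford in almost-linear time. arXiv:2607.19346, 2026.

[16] D.M. Kane, S. Lovett, and S. Moran. Near-optimal linear decision trees for $k$-SUM and related problems. arXiv:1705.01720, 2017.

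[17] T. Kociumaka and A. Polak. Bellman-Ford is optimal for shortest hop-bounded paths. In *Proc. 31st ESA*, 2023.
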